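# Memory, passes and oracle efficiency in additive models

Claude

*Autonomous unpublished manuscript*

**Short Running Title.** Streaming Additive Regression

Two-step estimators recover one component of an additive regression model as accurately as if the other components were known, at the cost of storing an undersmoothed fit of those components. We determine how much of this cost is unavoidable. The number of predictors is fixed. The design density is unknown, continuous, and bounded away from zero and infinity. The component of interest has Hölder smoothness $s$ and the others have smoothness $\beta$, where $1/2<\beta\le s$. Among all procedures that read the sample $P$ times and keep $M$ bits, the minimax error at a point is shown to be
$$n^{-s/(2s+1)}+(nMP)^{-\beta/(2\beta+1)},$$
up to factors $n^{o(1)}$ in the error and the memory. Under normal errors, the minimax error for the whole curve in the supremum norm has one further term, $M^{-s}$. The oracle rate therefore requires $MP\ge n^{(s-\beta)/\{\beta(2s+1)\}-o(1)}$. Within a factor $n^{o(1)}$ of this budget, however it is divided between memory and passes, we construct a pointwise estimator asymptotically equivalent to an oracle local polynomial smoother. For a twice differentiable component with Lipschitz nuisance components the threshold is $n^{1/5}$, whereas the oracle needs one pass and polylogarithmic memory.

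**Keywords:** backfitting; data streams; local polynomial estimator; memory lower bound; minimax rate; oracle efficiency; Padé approximation

## 1. Introduction

The additive model of Stone (1985) and Hastie and Tibshirani (1990) is a standard way to avoid the curse of dimensionality in regression. It states that
$$Y=m(\mathbf X)+\sigma(\mathbf X)\varepsilon,\qquad m(\mathbf x)=m_0+\sum_{\alpha=1}^d m_\alpha(x_\alpha),\qquad Em_\alpha(X_\alpha)=0, \tag{1.1}$$
where $\mathbf X\in[0,1]^d$, $E(\varepsilon|\mathbf X)=0$ and $\operatorname{var}(\varepsilon|\mathbf X)=1$. One observes i.i.d. copies $Z_1,\dots,Z_n$ of $Z=(\mathbf X,Y)$. This paper determines the memory and the number of passes over the data that are needed to estimate $m_1$.

The statistical side of the problem is well developed. Linton (1997), Mammen, Linton and Nielsen (1999) and Horowitz, Klemelä and Mammen (2006) showed that $m_1$ can be estimated, to first order, as well as by an "oracle" who knows the other components. Wahl (2014) obtained the oracle $L_2$ risk when $m_1$ has smoothness $s$ and the other components have any smoothness $\beta>s/(2s+1)$. Gregory, Mammen and Wahl (2021) treated sparse models.

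Wang and Yang (2009) asked for an estimator that is both efficient and cheap to compute. Their spline-backfitted smoother is oracle efficient for a twice differentiable $m_1$, although the nuisance components are only Lipschitz and the design density is only continuous and positive. It uses a pilot with about $n^{2/5}\log n$ knots in every direction. By contrast, the oracle can compute its estimate of $m_1(x_0)$ from a few running sums. This raises the question of whether the large pilot is a feature of one method or a cost that every method must pay.

Online methods for additive models have been given by Yang, Yao and Zhao (2024) and Chen and Klusowski (2024). For nonparametric regression, Zhang and Simon (2022) and Quan and Lin (2024) showed that about $n^{1/(2s+1)}$ units of memory are needed to estimate a whole curve at the optimal rate. That is the cost of holding the answer, which the oracle also pays, and it implies nothing about a single value $m_1(x_0)$. Trade-offs between memory and sample size are known for several parametric and discrete problems; see Shamir (2014), Raz (2018), Sharan, Sidford and Valiant (2019) and Diakonikolas, Gouleakis, Kane and Rao (2019).

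We answer the question for every fixed $d\ge2$, for $1/2<\beta\le s$, and for unknown continuous design densities bounded away from zero and infinity. With $M$ bits and $P$ passes, the nuisance components add the term
$$(nMP)^{-\beta/(2\beta+1)} \tag{1.2}$$
to the minimax error, up to factors $n^{o(1)}$ in the error and the memory. This has three consequences.

- With $n^{o(1)}$ bits and passes, $m_1(x_0)$ can be estimated only at the rate of the roughest component. For $\beta<s$ the oracle property fails, whatever the algorithm.
- For estimation at a point, memory and passes can be exchanged one for one. In the setting of Wang and Yang, the product required for oracle efficiency is $n^{1/5+o(1)}$.
- In the same setting, one pass and $n^{1/5+o(1)}$ bits suffice to reproduce the oracle uniformly on a fine grid. This is the memory that the oracle itself needs for the curve, and about the square root of the size of the spline pilot.

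The form of (1.2) is easy to explain. To reduce the bias to $\delta$, one must resolve the nuisance components on $N=\delta^{-1/\beta}$ cells. A procedure with $M$ bits can watch about $M$ cells at a time, so its effective sample size is $nMP/N$. Solving $\delta^2=N/(nMP)$ gives (1.2).

Proving this takes new arguments in both directions. For the upper bound, the backfitting equations on $N$ cells must be solved without storing a vector of length $N$. We estimate moments of the backfitting operator by walks from one observation to a later one, in the spirit of Forsythe and Leibler (1950) and Kong and Valiant (2018). The variance bound for a walk grows exponentially with its length, so a geometrically convergent iteration could lose a power of $n$. A Padé approximation avoids this loss by using walks of length only $O(\log n/\log\log n)$. It rests on the mechanism behind the superlinear convergence of conjugate gradients (Winther, 1980).

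For the lower bound, the same random signs are hidden in the design density and in a nuisance component, as in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). In our range the sample can reveal all the signs, so the obstacle is only that of remembering them. The closest earlier argument is the one-pass bound for uniformity testing of Diakonikolas et al. (2019). It does not apply here, because our signs are present under both hypotheses and many passes are allowed. Instead we split the score according to the time scale on which a response first meets information about its sign. Each scale is controlled by a two-party inequality related to those of Hadar, Liu, Polyanskiy and Shayevitz (2019) and Liu (2023).

Section 2 defines the estimator and states the theorems. Section 3 decomposes its distance from the oracle, and Section 4 constructs the least favourable designs. Section 5 concludes. The Appendix proves the four propositions on which the theorems rest.

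## 2. The streaming estimator and its optimality

An *$(M,P)$-procedure* reads $Z_1,\dots,Z_n$ in this order $P$ times. Between observations it keeps a state in $\{0,1\}^M$. The new state may be any measurable function of the old state, the current observation, the position in the stream, the pass number and an independent random seed $U$. The estimate is a function of the final state and $U$. Neither running time nor the length of the seed is restricted.

Let $r=\lceil s\rceil-1$ and $n_0=\lfloor n/\log n\rfloor$, and write $E_n$ for the average over the observations $i>n_0$. For a kernel $K$ and a bandwidth $h$, put
$$\mathbf U_x(t)=\big(1,(t-x)/h,\dots,\{(t-x)/h\}^r\big)^T,\qquad \kappa_x=h^{-1}K\{(X_1-x)/h\}\,\mathbf U_x(X_1).$$
The oracle local polynomial fit is
$$\tilde b(x)=\hat\Gamma_x^{-1}E_n\big[\kappa_x\{m_1(X_1)+\sigma(\mathbf X)\varepsilon\}\big],\qquad \hat\Gamma_x=E_n\{\kappa_x\mathbf U_x(X_1)^T\}. \tag{2.1}$$
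Its first entry is the ordinary univariate local polynomial estimator of $m_1(x)$, computed from $n\{1-o(1)\}$ observations.

We consider two tasks, each with a set $\mathcal X$ of evaluation points.

- *Point task:* $\mathcal X=\{x_0\}$, $\Omega=[x_0-h,x_0+h]\cap[0,1]$ and $\nu=1$.
- *Curve task:* $\mathcal X$ is an equally spaced grid of $\lceil h^{-1}\log^2n\rceil$ points in $[0,1]$, $\Omega=[0,1]$ and $\nu=\lceil1/h\rceil$.

Given positive integers $M$ and $P$, the target accuracy is
$$\delta=\max\big\{(nMP)^{-\beta/(2\beta+1)},\ (nh)^{-1/2}/\log n\big\}. \tag{2.2}$$
Let $Q=\exp\{\log n/(\log\log n)^{1/2}\}$, which is $n^{o(1)}$, and set
$$V=\lceil\nu Q\rceil,\qquad R=\lceil\log^2n\rceil,\qquad L=\lceil4\log n/\log\log n\rceil .$$
Let $N_0$ and $N$ be the smallest powers of two that are at least $V^{1/(2\beta)}$ and $\delta^{-1/\beta}$ respectively. Finally, set
$$W=\lceil QN/(n\delta^2)\rceil,\qquad J=\lceil Q^{1/2}/(WV\delta^2)\rceil .$$

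For an interval $I$, let $\ell_I$ be the vector of Legendre polynomials of degree at most $r$, orthonormal for the uniform distribution on $I$ and zero outside $I$. Then $|\ell_I|^2\le1/\gamma_0$, where $\gamma_0=(r+1)^{-2}$. A *cell* is one of the $N$ equal subintervals of $[0,1]$.

**Step 1: a coarse pilot.** Let $\Phi(\mathbf x)$ stack the vectors $N_0^{1/2}\ell_I(x_\alpha)$ over all $\alpha$ and over the $N_0$ equal subintervals $I$ of $[0,1]$. Starting from $\mathbf v_0=0$, compute
$$\mathbf v_i=\mathbf v_{i-1}+\gamma\,\Phi(\mathbf X_i)\{Y_i-\mathbf v_{i-1}^T\Phi(\mathbf X_i)\},\qquad i\le n_0,\quad\gamma=n_0^{-1}\log^2n .$$
Write $\hat g=\mathbf v_{n_0}^T\Phi=\sum_\alpha\hat g_\alpha(x_\alpha)$ and $Y^\circ=Y-\hat g(\mathbf X)$.

**Step 2: walks.** A *word* is a sequence $\boldsymbol\alpha=(\alpha_0,\dots,\alpha_j)$ in $\{1,\dots,d\}$ with $\alpha_0\ne1$ and $0\le j<2L$. A *round* for this word occupies a stretch of consecutive observations. It opens with a segment of length $\lceil W\log^2n/|\Omega|\rceil$, whose first $W$ observations with $X_1\in\Omega$ are the *anchors*. Segments $t=0,\dots,j$ follow, each of length $NV\lceil\log n\rceil$.

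In segment $t$, let $Z_{I,1},Z_{I,2},\dots$ be the observations whose coordinate $\alpha_t$ lies in the cell $I$, and let $\ell_{I,i}$ be the value of $\ell_I$ at that coordinate. Define
$$\hat D_I=\gamma_0\sum_{l=0}^R\prod_{i=1}^l\big(\mathrm{Id}-\gamma_0\ell_{I,i}\ell_{I,i}^T\big),\qquad
\hat\Pi_tg=\sum_I\ell_I(x_{\alpha_t})^T\hat D_I\,\frac1{v_t}\sum_{i=R+1}^{R+v_t}\ell_{I,i}\,g(Z_{I,i}), \tag{2.3}$$
where $v_t=1$ for $t<j$ and $v_j=V$. The matrix $\hat D_I$ is a stochastic Neumann series for an inverse, as in Agarwal, Bullins and Hazan (2017). Put $u_t=\hat\Pi_t\cdots\hat\Pi_jY^\circ$.

The output $\Psi(x)$ of the round depends on the task.

- In the point task, $\Psi(x)$ is the average of $\kappa_xu_0$ over the anchors.
- In the curve task, one more segment of length $NV\lceil\log n\rceil$ is added. Let $T_I(x)$ be the average of $\kappa_xu_0$ over its first $\nu$ observations with $X_{\alpha_0}\in I$. Then $\Psi(x)$ is the average over the anchors of $T_I(x)$, where $I$ is the cell containing the anchor's coordinate $\alpha_0$.

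For every word, run $R$ groups of $J$ rounds, all on disjoint stretches after observation $n_0$. Take the coordinatewise median of the $R$ group means of $\Psi(x)$. Let $\hat\eta_j(x)$ be the sum of these medians over the words of length $j+1$, multiplied by $\hat p=E_n1\{X_1\in\Omega\}$. If a segment contains too few of the required observations, the missing terms are set to zero.

**Step 3: Padé correction.** Treat each coordinate of $\hat\eta_j(x)$ separately. For a polynomial $q(\lambda)=\sum q_j\lambda^j$, write $\hat\eta[q]=\sum q_j\hat\eta_j$ and $|q|_1=\sum|q_j|$. Let $\hat q$ solve the linear program
$$\text{minimize }\max_{0\le j<L}\big|\hat\eta[\lambda^jq]\big|\quad\text{subject to}\quad\deg q\le L,\quad q(0)=1,\quad|q|_1\le A_n, \tag{2.4}$$
where $A_n=(\log\log n)^L$. Put $\hat\Lambda(x)=\hat\eta[(1-\hat q)/\lambda]$.

**Step 4: smoothing.** With $e_1=(1,0,\dots,0)^T$, define
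$$\hat b(x)=\hat\Gamma_x^{-1}\big[E_n\{\kappa_x(Y^\circ+\hat g_1)\}-\hat\Lambda(x)\big]-e_1E_n(\hat g_1+Y^\circ/d). \tag{2.5}$$
The estimate of $m_1(t)$ is $\hat m_1(t)=\hat b(x)^T\mathbf U_x(t)$, where $x$ is the point of $\mathcal X$ nearest to $t$.

Let $\mathcal H(\beta,C)$ be the class of functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $C$, the last being Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $C$. The assumptions are as follows.

- **(A1)** The dimension $d\ge2$ is fixed and $1/2<\beta\le s$. Further, $|m_0|\le C_m$, $m_1\in\mathcal H(s,C_m)$, and $m_\alpha\in\mathcal H(\beta,C_m)$ for $\alpha\ge2$.
- **(A2)** $\sigma(\mathbf x)\le C_\sigma$, where $C_\sigma\ge1$.
- **(A2′)** The noise $\varepsilon$ is standard normal and independent of $\mathbf X$.
- **(A3)** The density $f$ of $\mathbf X$ is continuous and $c_f\le f\le C_f$ on $[0,1]^d$, where $0<c_f<1<C_f$.
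- **(A4)** The kernel $K$ is bounded, nonnegative, supported on $[-1,1]$, and bounded away from zero near the origin.
- **(A5)** $c_hn^{-1/(2s+1)}\le h\le Q^{-2}$ for some $c_h>0$.

Let $\mathcal P$ be the class of laws satisfying (1.1), (A1), (A2) and (A3), and let $\mathcal P'$ be the subclass that also satisfies (A2′). Positive constants $c,C$ depend only on the fixed quantities in these assumptions. All asymptotic statements are uniform over $\mathcal P$.

**Theorem 1.** *Assume (A1) to (A5); normality is not required. For any sequences $M,P\ge1$ and all large $n$, the estimator (2.5) is computed, up to negligible rounding, by a deterministic procedure with $P$ passes and at most $(M+\nu)Q^2$ bits. In both tasks,*
$$\sup_{\mathcal P}\Pr\Big\{\max_{x\in\mathcal X}|\hat b(x)-\tilde b(x)|>C\delta\Big\}\to0 .$$

**Theorem 2.** *Fix $x_0\in[0,1]$. Let $n$ be large and $MP\le n$. For every $(M,P)$-procedure there are two laws in $\mathcal P'$, with $\sigma\equiv1$ and a common design density, such that their values of $m_1(x_0)$ differ by at least*
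$$c\,(nMP\log^8n)^{-\beta/(2\beta+1)},$$
*while the two joint distributions of the seed and the final state are within $C(\log n)^{-1/2}$ in total variation.*

For $\mu,\pi\ge0$, call an exponent $e$ *attainable* if some sequence of procedures with $n^{\mu+o(1)}$ bits and $n^{\pi+o(1)}$ passes has error at most $n^{-e+o(1)}$ with probability tending to one, uniformly over the class considered.

**Theorem 3.** *For the error at a point, over either $\mathcal P$ or $\mathcal P'$, the largest attainable exponent is*
$$e(\mu,\pi)=\min\Big\{\frac s{2s+1},\ \frac{(1+\mu+\pi)\beta}{2\beta+1}\Big\}.$$
*For the error in the supremum norm on $[0,1]$, over $\mathcal P'$, it is $\min\{e(\mu,\pi),\,\mu s\}$.*

**Remark 1.** Put
$$\mu^*=\frac{s-\beta}{\beta(2s+1)} .$$
By Theorem 2, an error that is uniformly $O_p(n^{-s/(2s+1)})$ requires $MP\ge cn^{\mu^*}/\log^8n$. Conversely, take $h\asymp n^{-1/(2s+1)}$ and $MP\ge n^{\mu^*}\log^4n$ in Theorem 1. The distance to the oracle is then $o_p\{(nh\log n)^{-1/2}\}$. The estimator therefore shares the oracle's pointwise limit law. It also shares any limit law for the maximal deviation over $\mathcal X$ on this scale, which is the scale of the confidence bands of Härdle (1989).

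**Remark 2.** In one pass, the oracle rate for the whole curve has memory exponent $\max\{1/(2s+1),\mu^*\}$. The nuisance components raise this exponent exactly when $\beta<s/2$. The case $s=2$, $\beta=1$ of Wang and Yang (2009) lies on the boundary, with both exponents equal to $1/5$.

## 3. Decomposition

In this section the pilot is held fixed. The symbols $E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the law of a new observation $Z$.

We first record some relations between the tuning constants. Since $\delta^{-2}\le nh\log^2n$, $\delta^{-2-1/\beta}\le nMP$ and $1/2<\beta\le s$, for large $n$
$$V\le n^{1/2-c}\le\delta^{-2},\quad N_0\le\min(N,2V),\quad N/h\le n^{1-c},\quad W\le\min(N,\,2QMP+1). \tag{3.1}$$
Powers of $\log n$, the factors $C^L$ and the bound $A_n$ are all $Q^{o(1)}$.

Write the error of the pilot as
$$\Delta=m-\hat g=\Delta_0+\sum_\alpha\Delta_\alpha(x_\alpha),\qquad E\Delta_\alpha=0,$$
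and put $w=(1-1/d)\Delta_0+\sum_{\alpha\ge2}\Delta_\alpha$. Since $\Delta_0=EY^\circ$ and $\Delta_1=m_1-\hat g_1+E\hat g_1$, the oracle response equals $Y^\circ+\hat g_1-E(\hat g_1+Y^\circ/d)-w$. Using $\hat\Gamma_x^{-1}E_n\kappa_x=e_1$, we obtain
$$\hat b(x)-\tilde b(x)=\hat\Gamma_x^{-1}\{E_n(\kappa_xw)-\hat\Lambda(x)\}-e_1(E_n-E)(\hat g_1+Y^\circ/d). \tag{3.2}$$

Let $S_\alpha$ be the space of functions of $x_\alpha$ that are polynomials of degree at most $r$ on each cell, and let $S=\sum_\alpha S_\alpha$. Denote the orthogonal projections onto these spaces by $\Pi_\alpha$ and $\Pi$. The backfitting operator is $G=\sum_\alpha\Pi_\alpha$, and $G^+$ is its pseudo-inverse. With $G_{-1}=\sum_{\alpha\ge2}\Pi_\alpha$, define
$$\Lambda(x)=E(\kappa_x\,G_{-1}G^+Y^\circ),\qquad\eta_j(x)=E(\kappa_x\,G_{-1}G^jY^\circ). \tag{3.3}$$
Thus $\Lambda(x)$ is the correction that a full spline fit on $N$ cells would supply. Step 2 estimates the moments $\eta_j$, and Step 3 recovers $\Lambda$ from them.

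The expression in braces in (3.2) is $I(x)+II(x)+III(x)$, where
$$I(x)=(E_n-E)(\kappa_xw),\qquad II(x)=E(\kappa_xw)-\Lambda(x),\qquad III(x)=\Lambda(x)-\hat\Lambda(x).$$
The following propositions hold under the assumptions of Theorem 1.

**Proposition 1.** *The event $\mathcal E=\{\|\Delta\|^2\le V^{-1}\log n\}$ has probability tending to one, and $\max_{\mathcal X}|I(x)|=o_p(\delta)$.*

**Proposition 2.** $\max_{\mathcal X}|II(x)|\le C\delta$.

**Proposition 3.** *For large $n$ all rounds fit into the sample, and the resource bound of Theorem 1 holds. Moreover $\max_{\mathcal X}|III(x)|=o_p(\delta)$.*

Theorem 1 follows from these. By (A3) and (A4), the smallest eigenvalue of $E\hat\Gamma_x$ is at least $c$. The entries of $\hat\Gamma_x$ have variance $O\{1/(nh)\}$, and $|\mathcal X|/(nh)\to0$. Chebyshev's inequality then shows that the matrices $\hat\Gamma_x^{-1}$, $x\in\mathcal X$, are uniformly bounded with probability tending to one. On $\mathcal E$, the last term of (3.2) is $O_p(n^{-1/2})$, which is $o_p(\delta)$ by (A5).

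## 4. Least favourable designs

Put $k=\lceil(nMP\log^8n)^{1/(2\beta+1)}\rceil$ and $\theta_0=ck^{-\beta}$. If $MP\le n$ and $n$ is large, then $k\le n$. In this section and in Subsection A.4, cell $j$ is the set of $\mathbf x$ with $(j-1)/k\le x_2<j/k$.

Choose a $C^\infty$ function $\vartheta$ on $[0,1]$ that equals $0$ near $0$ and $\pi/2$ near $1$. For $a\in\{-1,1\}^{k+1}$, define on cell $j$
$$F_a(x_2)=a_j\cos\vartheta+a_{j+1}\sin\vartheta,\qquad\vartheta=\vartheta(kx_2-j+1).$$
This function is smooth, $|F_a|\le\sqrt2$, and $F_a\in\mathcal H(\beta,Ck^\beta)$. With $\psi(x_1)=\cos2\pi(x_1-x_0)$ and a small constant $\rho\le1/4$, let
$$f_a=1+\rho\psi F_a,\qquad g_a=\rho\psi-F_a,\qquad p_{a,\theta}(\mathbf x,y)=f_a(\mathbf x)\,\phi\{y-\theta g_a(\mathbf x)\},$$
where $\phi$ is the standard normal density.

For $0\le\theta\le\theta_0$ these laws belong to $\mathcal P'$. Their first component is $\theta\rho\{\psi-E\psi(X_1)\}$, and $|E\psi(X_1)|\le\sqrt2\rho<1/2$. Hence $m_1(x_0)$ is zero at $\theta=0$ and at least $\rho\theta_0/2$ at $\theta=\theta_0$.

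Put $\chi_{j,1}=a_j$, $\chi_{j,2}=a_{j+1}$ and $\chi_{j,3}=a_ja_{j+1}$. On cell $j$,
$$f_ag_a=\rho\psi(1-F_a^2)-(1-\rho^2\psi^2)F_a=\sum_{e=1}^3\chi_{j,e}\,c_e(\mathbf x), \tag{4.1}$$
where
$$c_1=-(1-\rho^2\psi^2)\cos\vartheta,\qquad c_2=-(1-\rho^2\psi^2)\sin\vartheta,\qquad c_3=-\rho\psi\sin2\vartheta .$$
The functions $c_e$ are bounded by one and do not depend on $a$. Thus every term of (4.1) carries a hidden sign.

*Linearization.* Let $t(y)=y1\{|y|\le\log n\}$ and
$$\bar p_{a,\theta}=f_a\,\phi(y)\{1+\theta g_at(y)\}.$$
For large $n$ this is a density, and $\bar p_{a,\theta}\ge\phi/4$. The identity $\int(e^{uy-u^2/2}-1-uy)^2\phi(y)\,dy=e^{u^2}-1-u^2$ gives
$$\int\frac{(p_{a,\theta}-\bar p_{a,\theta})^2}{\bar p_{a,\theta}}\le C(\theta^4+n^{-2}).$$
Since $\beta>1/2$, we have $n\theta_0^4\le n^{-c}$. Replacing $p$ by $\bar p$ therefore changes the law of the sample by $O(n^{-c})$ in total variation.

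*Poisson arrivals.* Fix the seed. Let observations with density $\bar p_{a,\theta}$ arrive in the time interval $[0,1]$ at the points of a Poisson process of rate $2n$. Let $O$ be the final state of the procedure applied to the first $n$ arrivals, with $O=*$ if there are fewer than $n$. The total variation distance between two laws of the original final state is at most twice that between the corresponding laws of $O$.

The arrivals can be generated as follows. Each receives a uniformly distributed cell $j$ and one of two types.

- With probability $3/4$ it is *revealing*. Its observation has density $(4k/3)(\bar p_{a,\theta}-\phi/4)$ on the cell. This density depends on $a$ only through $(a_j,a_{j+1})$.
- With probability $1/4$ it is *signed*. It receives a uniform label $e\in\{1,2,3\}$ and an independent fair sign $\epsilon$. Its observation has density $k\phi(y)\{1+\epsilon c_e(\mathbf x)t(y)/\log n\}$ on the cell. This density does not depend on $a$.

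Each arrival carries an independent uniform variable from which its observation is generated, so every pass sees the same observation.

Suppose that the signs are given means $\tau\chi_{j,e}$ instead of zero. By (4.1), the density of an observation becomes $\bar p_{a,\theta+\tau/(12\log n)}$. Differentiating at $\tau=0$ gives
$$\frac{\partial}{\partial\theta}\Pr_\theta(O=o\,|\,a)=12\log n\cdot E_\theta\big(1\{O=o\}\,\Xi\,\big|\,a\big),\qquad\Xi=\sum_{\text{signed arrivals}}\epsilon\,\chi_{j,e}. \tag{4.2}$$
The score $\Xi$ has variance $n/2$. The next proposition bounds the part of it that survives in the final state.

**Proposition 4.** *Let $a$ be uniformly distributed, $k\le n$ and $0\le\theta\le\theta_0$. For every deterministic $(M,P)$-procedure,*
$$E_\theta\{E_\theta(\Xi\,|\,O,a)\}^2\le C\,\frac{nMP}k\,\log^5n .$$

PROOF OF THEOREM 2. Integrate (4.2) over $[0,\theta_0]$, sum the absolute values over $o$, and average over $a$. By Proposition 4, the average total variation distance between the laws of $O$ at $0$ and at $\theta_0$ is at most
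$$C\theta_0(\log n)^{7/2}(nMP/k)^{1/2}\le C(\log n)^{-1/2}.$$
The bound persists after averaging over the seed. It therefore holds, for the seed and the final state jointly, for at least one $a$. The laws $p_{a,0}$ and $p_{a,\theta_0}$ have the required properties. □

PROOF OF THEOREM 3. For the upper bounds, apply Theorem 1 with $M=\lceil n^\mu\rceil$ and $P=\lceil n^\pi\rceil$. In the point task take $h=n^{-1/(2s+1)}$. The oracle error is then $O_p\{h^s+(nh)^{-1/2}\}$.

In the curve task take $h=\min\{Q^{-2},\max(n^{-\mu},n^{-1/(2s+1)})\}$, so that $\nu\le n^{\mu+o(1)}$. Given the design, $\tilde b(x)$ differs from the scaled Taylor coefficients of $m_1$ by a bias $O_p(h^s)$ and a normal vector of variance $O_p\{1/(nh)\}$, uniformly on $\mathcal X$. Hence
$$\sup_t|\hat m_1(t)-m_1(t)|=O_p\big[h^s+\{\log n/(nh)\}^{1/2}+\delta\big].$$

For the lower bounds, the exponent $s/(2s+1)$ cannot be exceeded even without constraints (Stone, 1980). If $\mu+\pi<1$, Theorem 2 gives the second term of $e(\mu,\pi)$. If $\mu+\pi\ge1$, that term exceeds $1/2$ and is inactive.

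Finally, attach arbitrary signs to $M+2$ disjoint smooth bumps of integral zero. Under the uniform design this yields $2^{M+2}$ admissible functions $m_1$ at mutual supremum distance at least $cM^{-s}$. Given the seed, a procedure has at most $2^M$ outputs. Averaged over these functions, its error is therefore at least $cM^{-s}/2$ with probability at least $3/4$. □

## 5. Conclusions

For a fixed number of predictors, an unknown design density bounded above and below, and $1/2<\beta<s$, the nuisance components of an additive model cost nothing in first-order accuracy but a power of $n$ in memory times passes. Theorem 3 identifies that power. Theorem 1 shows that the same budget, up to $n^{o(1)}$, buys equivalence with the oracle.

The estimator is designed to establish the optimal exponents. Its $n^{o(1)}$ overhead is large, and we make no claim about its performance at moderate sample sizes. The lower bound uses densities whose derivatives grow with $n$, as (A3) allows. The corresponding trade-offs for uniformly smooth designs, for $\beta\le1/2$ and for growing $d$ are not settled here.

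## Appendix

We repeatedly use two consequences of (A3). Put $\lambda_0=c_f/C_f$.

First, let $u=u_0+\sum_\alpha u_\alpha(x_\alpha)$ with $Eu_\alpha=0$. Variances under $f$ are comparable with variances under the uniform law, where the components are independent. This gives
$$u_0^2+\sum_\alpha\|u_\alpha\|^2\le\lambda_0^{-1}\|u\|^2. \tag{A.1}$$

Second, the conditional density of $X_1$ given the other predictors is bounded. Hence
$$E(|\kappa_x|\mid X_2,\dots,X_d)\le C,\qquad E(|\kappa_x|^2\mid X_2,\dots,X_d)\le C/h. \tag{A.2}$$

### A.1 Variance reduction

PROOF OF PROPOSITION 1. Under the uniform law, the nonzero eigenvalues of the Gram matrix of $\Phi$ are $1$ and $d$. By (A3), the matrix $\Sigma=E\Phi\Phi^T$ has the same null space, and its nonzero eigenvalues lie in $[c_f,dC_f]$. Almost surely all iterates $\mathbf v_i$ lie in the range of $\Sigma$.

Let $\mathbf v^*$ be the coefficient vector, in this range, of the projection of $Y$ on the span of $\Phi$. Then $|\mathbf v^*|\le C$. The residual $Y-\mathbf v^{*T}\Phi$ is orthogonal to $\Phi$ and has bounded second moment. Also $|\Phi|^2\le CN_0$ and $\gamma N_0\to0$. So the errors $\mathbf e_i=\mathbf v_i-\mathbf v^*$ satisfy
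$$\begin{aligned}E(|\mathbf e_i|^2\mid\mathbf e_{i-1})&\le|\mathbf e_{i-1}|^2-2\gamma\,\mathbf e_{i-1}^T\Sigma\mathbf e_{i-1}+C\gamma^2N_0(1+\mathbf e_{i-1}^T\Sigma\mathbf e_{i-1})\\&\le(1-c_f\gamma)|\mathbf e_{i-1}|^2+C\gamma^2N_0 .\end{aligned}$$
Taylor expansion gives $\|m-\mathbf v^{*T}\Phi\|\le CN_0^{-\beta}$. By (3.1), the expectation of $\|\Delta\|^2$ is therefore at most
$$C\big(N_0^{-2\beta}+e^{-c_f\log^2n}+\gamma N_0\big)\le C/V .$$
Markov's inequality gives $\Pr(\mathcal E)\to1$.

On $\mathcal E$, (A.1) and (A.2) bound the sum over $\mathcal X$ of the conditional second moments of $I(x)$ by
$$\frac{C|\mathcal X|\,\|\Delta\|^2}{nh}\le\frac{C\log^3n}{Qnh}=o(\delta^2).\qquad\square$$

### A.2 Bias reduction

PROOF OF PROPOSITION 2. Put $g_\alpha=\Pi_\alpha G^+Y^\circ$. Then $\sum_\alpha g_\alpha=\Pi Y^\circ=\Pi\Delta$. The constant function is an eigenvector of $G$ with eigenvalue $d$, so $Eg_\alpha=\Delta_0/d$. Thus the centred components of $\Pi\Delta$ are $g_\alpha-\Delta_0/d$.

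Since $N_0$ divides $N$, we have $\hat g\in S$. Therefore
$$\|\Pi\Delta-\Delta\|=\|\Pi m-m\|\le CN^{-\beta}\le C\delta .$$
By (A.1), $\|w-\sum_{\alpha\ge2}g_\alpha\|\le C\delta$. This function does not involve $X_1$, so (A.2) completes the proof. □

### A.3 Walks and the Padé correction

**Lemma A.1.** *The eigenvalues $\lambda_i$ of $G$ on $S$ lie in $[\lambda_0,d]$, and $\sum_i(\lambda_i-1)^2\le C_0$ for a constant $C_0$ that does not depend on $N$.*

PROOF. Clearly $\|G\|\le d$. By (A.1), each $g\in S$ can be written as $\sum g_\alpha$ with $g_\alpha\in S_\alpha$ and $\sum\|g_\alpha\|^2\le\|g\|^2/\lambda_0$. Then
$$\|g\|^2=\sum_\alpha\langle\Pi_\alpha g,g_\alpha\rangle\le\langle g,Gg\rangle^{1/2}\lambda_0^{-1/2}\|g\|,$$
which gives the lower bound on the eigenvalues.

The $\lambda_i$ are also the nonzero eigenvalues of the operator on $\bigoplus_\alpha S_\alpha$ whose $(\alpha,\alpha')$ block is $\Pi_\alpha|_{S_{\alpha'}}$. Its diagonal blocks are identities. Each other block is a compression of a conditional expectation operator. Its squared Hilbert–Schmidt norm is thus at most $\int f_{\alpha\alpha'}^2/(f_\alpha f_{\alpha'})\le C$, where $f_\alpha$ and $f_{\alpha\alpha'}$ are marginal densities. □

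**Lemma A.2.** *Let $\varrho$ be a signed measure on these eigenvalues with total variation at most $C$. Suppose that $|\hat\eta_j-\int\lambda^jd\varrho|\le\epsilon$ for $0\le j<2L$. Then every solution $\hat q$ of (2.4) satisfies*
$$\Big|\hat\eta[(1-\hat q)/\lambda]-\int\lambda^{-1}d\varrho\Big|\le3A_n^2\,\epsilon+n^{-2+o(1)} .$$

PROOF. Order the eigenvalues so that $|\lambda_i-1|$ is nonincreasing, appending ones if there are fewer than $L$. Put $q^*(\lambda)=\prod_{l\le L}(1-\lambda/\lambda_l)$. Then $|q^*|_1\le(1+1/\lambda_0)^L\le A_n$ for large $n$, so $q^*$ is feasible.

This polynomial vanishes at $\lambda_1,\dots,\lambda_L$. For $i>L$, the inequality between arithmetic and geometric means gives
$$|q^*(\lambda_i)|\le\prod_{l\le L}\frac{2|\lambda_l-1|}{\lambda_0}\le\Big(\frac{4C_0}{\lambda_0^2L}\Big)^{L/2}=:\epsilon^*=n^{-2+o(1)} .$$
The objective in (2.4) is therefore at most $A_n\epsilon+Cd^L\epsilon^*$ at $q^*$, and hence also at $\hat q$. It follows that
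$$\Big|\int\lambda^j\hat q\,d\varrho\Big|\le2A_n\epsilon+Cd^L\epsilon^*,\qquad0\le j<L. \tag{A.3}$$

Now write
$$\int\frac{\hat q}\lambda\,d\varrho=\int\frac{1-q^*}\lambda\,\hat q\,d\varrho+\int\frac{q^*\hat q}\lambda\,d\varrho .$$
The polynomial $(1-q^*)/\lambda$ has degree below $L$, so the first term is at most $A_n$ times the bound in (A.3). The second is at most $CA_nd^L\epsilon^*$. Finally, $\hat\eta[(1-\hat q)/\lambda]$ differs from $\int\lambda^{-1}(1-\hat q)\,d\varrho$ by at most $A_n\epsilon$. □

To analyse a round, extend each of its segments by an infinite sequence of fictitious independent observations. The anchors are then i.i.d. from the law of $Z$ given $X_1\in\Omega$. The variables $Z_{I,i}$ are independent across segments, cells and indices, and have the conditional law of their cell. We call this an *ideal* round. Write $\mathbb E$ for expectation over it, with the pilot fixed, and let $p=\Pr(X_1\in\Omega)$.

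**Lemma A.3.** *On $\mathcal E$, for an ideal round with word $(\alpha_0,\dots,\alpha_j)$, each coordinate of $\Psi(x)$ satisfies*
$$\big|\mathbb E\,p\Psi(x)-E(\kappa_x\Pi_{\alpha_0}\cdots\Pi_{\alpha_j}Y^\circ)\big|\le CLn^{-2},\qquad\operatorname{var}\{p\Psi(x)\}\le\frac{Q^{o(1)}}{WV}.$$

PROOF. *One segment.* The matrix $D_I=E(\ell_I\ell_I^T\mid X_{\alpha_t}\in I)$ has its eigenvalues in $[\lambda_0,1/\lambda_0]$. For every vector $\mathbf v$,
$$\mathbb E\big|(\mathrm{Id}-\gamma_0\ell_{I,i}\ell_{I,i}^T)\mathbf v\big|^2\le(1-\gamma_0\lambda_0)|\mathbf v|^2 .$$
Minkowski's inequality then gives $\mathbb E\|\hat D_I\|^2\le C$. Also
$$\mathbb E\hat D_I=D_I^{-1}\{\mathrm{Id}-(\mathrm{Id}-\gamma_0D_I)^{R+1}\}.$$
Consequently $\bar\Pi_t=\mathbb E\hat\Pi_t$ is a self-adjoint contraction, $\|\bar\Pi_t-\Pi_{\alpha_t}\|\le n^{-2}$, and $\|\bar\Pi_tg\|_\infty\le C\|g\|_\infty$.

In (2.3), $\hat D_I$ is independent of the average that it multiplies. Different cells are independent, and each has probability at most $C/N$. For fixed functions $g$ and $\zeta$, these facts give
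$$\mathbb E\|\hat\Pi_tg\|^2\le C\big(\|\Pi_{\alpha_t}g\|^2+\|g\|^2/v_t\big), \tag{A.4}$$
$$\operatorname{var}\langle\zeta,\hat\Pi_tg\rangle\le\sum_I\mathbb E\langle\zeta1_I,\hat\Pi_tg\rangle^2\le\frac CN\|\zeta\|_\infty^2\,\mathbb E\|\hat\Pi_tg\|^2 . \tag{A.5}$$

*The product.* We have $\|\Pi_{\alpha_j}Y^\circ\|\le\|\Delta\|$ and $\|Y^\circ\|\le C$. Iterating (A.4) therefore gives $\mathbb E\|u_t\|^2\le Q^{o(1)}/V$ for $0\le t\le j$.

Let $\kappa$ be a coordinate of $\kappa_x$, and put $\zeta_0=E(\kappa|X_{\alpha_0})$ and $\zeta_{t+1}=\bar\Pi_t\zeta_t$. Since $\alpha_0\ne1$, (A.2) gives $\|\zeta_t\|_\infty\le C^{t+1}$. With $u_{j+1}=Y^\circ$,
$$\langle\zeta_0,u_0\rangle-\langle\zeta_0,\bar\Pi_0\cdots\bar\Pi_jY^\circ\rangle=\sum_{t=0}^j\big\langle\zeta_t,(\hat\Pi_t-\bar\Pi_t)u_{t+1}\big\rangle .$$
The function $u_{t+1}$ is independent of $\hat\Pi_t$. Each term thus has mean zero and, by (A.5), second moment at most $Q^{o(1)}/(NV)$. Since $W\le N$, the variable $\langle\zeta_0,u_0\rangle=E(\kappa u_0)$ satisfies both asserted bounds.

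*The anchors.* It remains to show that, given $u_0$, the output $p\Psi$ has mean $E(\kappa u_0)$ and variance at most $C\|u_0\|^2/W$. The statement about the mean is immediate.

In the point task the variance is at most $pE(\kappa^2u_0^2)/W$. The bound follows from $p\le Ch$ and (A.2).

In the curve task $p=1$. Let $p_I$ be the probability of cell $I$. Since $u_0$ is a polynomial on $I$, (A.2) gives
$$\mathbb E(T_I^2\mid u_0)\le C\{1+(\nu h)^{-1}\}\sup_Iu_0^2\le CE(u_0^2\mid X_{\alpha_0}\in I).$$
Conditioning on the independent variables $T_I$ bounds the variance by
$$\sum_I\Big(\frac{p_I}W+p_I^2\Big)\mathbb E(T_I^2\mid u_0)\le\frac{C\|u_0\|^2}W.\qquad\square$$

PROOF OF PROPOSITION 3. *Length.* There are $Q^{o(1)}$ words, so the rounds occupy $Q^{o(1)}J(W/|\Omega|+NV)$ observations. By the definitions of $J$ and $W$, and since $V|\Omega|\ge Qh$,
$$JNV\le NV+nQ^{-1/2},\qquad JW/|\Omega|\le N/h+nQ^{-1/2}\log^2n .$$
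As $V\le CQ/h$, (3.1) shows that the total is $o(n)$.

By the binomial Chernoff bound, a given segment lacks the required anchors, or the required observations in a given cell, with probability at most $e^{-c\log^2n}$. Hence all rounds coincide with independent ideal rounds with probability tending to one.

*Memory.* The functions $u_t$ are never stored. To find $u_0$ on an anchor's cell $I$, one reads the observations of that cell in segment $0$. If $j>0$, one then needs $u_1$ only at the single point $Z_{I,R+1}$. This requires one cell of segment $1$, and so on. Each anchor therefore starts a walk that moves forward through the data and holds $O(1)$ numbers. In the curve task the walk finishes by adding the terms of $T_I(x)$ directly to running totals.

The group means are sums of contributions from individual walks. We may thus follow $\lceil W/P\rceil\le2QM+2$ anchors of each round in each pass. The pilot occupies $O(V)$ numbers, and all running totals occupy $|\mathcal X|Q^{o(1)}$ numbers. Altogether this is $(M+\nu)Q^{1+o(1)}$ numbers.

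With probability tending to one, $\max_i|Y_i|\le n$. The updates in Step 1 are nonexpansive, and the weight of a walk is at most $(CR)^{2L}=n^{O(1)}$. So every stored number, and every amplification of a rounding error, is $n^{O(1)}$. Using $O(\log^2n)$ bits per number makes the accumulated errors smaller than any power of $n$. Such errors do not affect the bounds, because Lemma A.2 allows arbitrary small errors in the moments. The memory is therefore at most $(M+\nu)Q^2$ bits.

*Accuracy.* Work on $\mathcal E$ with ideal rounds. By Lemma A.3, a group mean of $p\Psi(x)$ has variance at most
$$Q^{o(1)}/(JWV)\le\delta^2Q^{-1/2+o(1)} .$$
It is therefore within $\delta Q^{-1/5}$ of $E(\kappa_x\Pi_{\alpha_0}\cdots\Pi_{\alpha_j}Y^\circ)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-R/8}$. A union bound covers all words, coordinates and points of $\mathcal X$. Summing over words shows that, with probability tending to one,
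$$\max_{x,j}\big|(p/\hat p)\hat\eta_j(x)-\eta_j(x)\big|\le\delta Q^{-1/5+o(1)} .$$

Let $\Pi^{(\lambda)}$ be the eigenprojections of $G$ on $S$. For a coordinate $\kappa$ of $\kappa_x$, put $\varrho(\{\lambda\})=\langle G_{-1}\kappa,\Pi^{(\lambda)}Y^\circ\rangle$. By (A.2), $\|G_{-1}\kappa\|\le C$, so $\varrho$ has total variation at most $C\|\Delta\|$. The corresponding coordinates of $\eta_j(x)$ and $\Lambda(x)$ are $\int\lambda^jd\varrho$ and $\int\lambda^{-1}d\varrho$.

Rescaling the moments does not change the solutions of (2.4). Lemma A.2 thus gives
$$\max_x\big|(p/\hat p)\hat\Lambda(x)-\Lambda(x)\big|=o_p(\delta).$$
Finally, $\hat p/p-1=O_p\{(nh)^{-1/2}\}$ and $|\Lambda(x)|\le C\|\Delta\|\le Q^{-1/2+o(1)}$. Removing the factor $p/\hat p$ therefore adds only $o_p(\delta)$. □

### A.4 The information retained by a procedure

The following lemma is a Fisher information bound for sparse signed vectors. Its first step is a quadratic version of the tensorization used by Hadar et al. (2019) and Liu (2023). Its second step uses the cut-and-paste identity of Bar-Yossef, Jayram, Kumar and Sivakumar (2004). Entropy $H$ and mutual information $\mathcal I$ are measured in nats.

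**Lemma A.4.** *Let the coordinates of two vectors $x$ and $z$ be mutually independent symmetric variables with values in $\{-1,0,1\}$, each nonzero with probability at most $q$. Let $\tau$ be a discrete variable such that $x$ and $z$ are conditionally independent given $\tau$. Then*
$$E\{x^TE(z|\tau)\}^2\le52\,q\,H(\tau).$$

PROOF. Put $p_j=Ex_j^2$ and $p_j'=Ez_j^2$, and discard the indices with $p_jp_j'=0$. Let $D_1=x^T\{z-E(z|\tau)\}$. It has mean zero given $(x,\tau)$, so
$$E\{x^TE(z|\tau)\}^2=\sum_jp_jp_j'-ED_1^2 .$$

*Reduction to one coordinate.* Let $\mathcal T_j=(\tau,x_{<j},z_{>j})$. Given $\mathcal T_j$, the variables $x_j$ and $z_j$ are independent. Their conditional means are $\hat x_j=E(x_j|\tau,x_{<j})$ and $\hat z_j=E(z_j|\tau,z_{>j})$. Put
$$D_2=\sum_j(x_j-\hat x_j)(z_j-\hat z_j).$$
Given $\tau$, the terms of $D_2$ are orthogonal. Moreover $x_j-\hat x_j$ is uncorrelated with $x_l$ for $l<j$, and $z_j-\hat z_j$ is uncorrelated with $z_l$ for $l>j$. Hence
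$$ED_1D_2=ED_2^2=\sum_jE\{\operatorname{var}(x_j|\mathcal T_j)\operatorname{var}(z_j|\mathcal T_j)\},$$
and so $ED_1^2\ge ED_2^2$. Since $p_jp_j'=E\{E(x_j^2|\mathcal T_j)E(z_j^2|\mathcal T_j)\}$, we obtain
$$E\{x^TE(z|\tau)\}^2\le\sum_jE\big\{\hat x_j^2E(z_j^2|\mathcal T_j)+\hat z_j^2E(x_j^2|\mathcal T_j)\big\}. \tag{A.6}$$

*One coordinate.* Drop the index $j$, and define
$$r_\pm=\frac{\Pr(x=\pm1|\mathcal T)}{p/2},\qquad\bar r=\frac{r_++r_-}2,\qquad h_x=\sum_\pm E(\sqrt{r_\pm}-1)^2 .$$
Define $s_\pm$, $\bar s$ and $h_z$ from $z$ in the same way. Then $E\bar r=E\bar s=E\bar r\bar s=1$. By convexity, $E(\sqrt{\bar r}-1)^2\le h_x/2$ and $E(\sqrt{\bar s}-1)^2\le h_z/2$. Therefore
$$E(\sqrt{\bar r\bar s}-1)^2=E(\sqrt{\bar r}-\sqrt{\bar s})^2\le h_x+h_z .$$

We have $\hat x=p(r_+-r_-)/2$ and $p\bar r=E(x^2|\mathcal T)\le1$. These give the two bounds
$$\hat x^2\le p(\sqrt{r_+}-\sqrt{r_-})^2,\qquad\hat x^2\le p\bar r .$$
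Use the first where $\bar s\le4$. Use the second where $\bar s>4$, noting that there
$$\bar r\bar s\le2(\sqrt{\bar r\bar s}-1)^2+2(\sqrt{\bar s}-1)^2 .$$
Since $E(z^2|\mathcal T)=p'\bar s$, it follows that $E\{\hat x^2E(z^2|\mathcal T)\}\le pp'(10h_x+3h_z)$.

The inequality $t\log t-t+1\ge(\sqrt t-1)^2$ gives $ph_x\le2\mathcal I(x;\mathcal T)$, and similarly $p'h_z\le2\mathcal I(z;\mathcal T)$. By symmetry, the $j$th term of (A.6) is at most $26q\{\mathcal I(x_j;\mathcal T_j)+\mathcal I(z_j;\mathcal T_j)\}$.

Finally, $\mathcal I(x_j;\mathcal T_j)=\mathcal I(x_j;\tau|x_{<j})$. These terms sum to $\mathcal I(x;\tau)\le H(\tau)$, and the same argument applies to $z$. □

PROOF OF PROPOSITION 4. Split $\Xi$ into nine parts, according to the label $e$ and the residue of $j$ modulo $3$. By the triangle inequality it suffices to treat one part. From now on $e$ is fixed and $j$ runs through one residue class.

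*Time scales.* For a time interval $B$, let $H_j(B)$ indicate that a revealing arrival in $B$ has cell $j-1$, $j$ or $j+1$. These are the only arrivals whose observations involve $a_j$ or $a_{j+1}$.

Put $q_l=6n2^{-l}/k$, the expected number of arrivals in three cells during a time $2^{-l}$. Let $l_0$ be the first level with $q_l\le1$. Then $q_{l_0}>1/2$, because $k\le n$. Let $l_1=l_0+\lceil\log_2k\rceil$.

For a signed arrival in cell $j$, let $B_l$ be the dyadic interval of length $2^{-l}$ that contains its time. Let $B_l'$ be the other half of $B_{l-1}$. Then
$$1=\{1-H_j(B_{l_0})\}+\sum_{l=l_0+1}^{l_1}H_j(B_l')\{1-H_j(B_l)\}+H_j(B_{l_1}). \tag{A.7}$$
Multiply each summand of the score by (A.7). The signs $\epsilon$ are fair and independent of all other factors, so the part containing $H_j(B_{l_1})$ has second moment at most $2nq_{l_1}\le2n/k$.

The part belonging to a level $l\in[l_0,l_1]$ equals
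$$\sum_{i\ge1}\sum_Bx_B^Tz_B^{(i)},$$
where $B$ runs through the $2^l$ dyadic intervals of that level. Here
$$x_{B,j}=\chi_{j,e}\,H_j(B')\{1-H_j(B)\},$$
with $H_j(B')$ replaced by $1$ when $l=l_0$. The variable $z_{B,j}^{(i)}$ is the sign of the $i$th signed arrival in $B$ with cell $j$ and label $e$, and is zero if there is no such arrival. Fix $l$ and $i$, and omit $i$ from the notation.

*Orthogonality across intervals.* In every pass, record at each endpoint of level $l$ the state and the number of earlier arrivals, capped at $n$. Let $\tau_B$ be the records at the two ends of $B$. This variable takes at most $\{2^M(n+1)\}^{2P}$ values, so its entropy is at most $CMP\log n$ under any conditioning.

We use the following notation.

- $\omega$ consists of $a$ and all revealing arrivals.
- $\omega_B$ consists of the revealing arrivals in $B$, together with the pairs $(a_j,a_{j+1})$ of their cells.
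- $\xi_B$ consists of the signed arrivals in $B$.
- $\mathcal G$ is the $\sigma$-field generated by $\omega$ and all the records.

The variable $\omega$ and the variables $\xi_B$ are mutually independent. The pair $(O,a)$ and all the vectors $x_B$ are $\mathcal G$-measurable.

Given $\omega$, the event that the records take specified values is an intersection over $B$ of events that each involve only $(\omega_B,\xi_B)$. Indeed, it says that in each pass every interval turns its left record into its right record. Hence the $\xi_B$ remain independent given $\mathcal G$. For distinct intervals $B$ and $\tilde B$, therefore,
$$E\big\{E(x_B^Tz_B|\mathcal G)\,E(x_{\tilde B}^Tz_{\tilde B}|\mathcal G)\big\}=E\big(x_B^Tz_B\cdot x_{\tilde B}^Tz_{\tilde B}\big)=0. \tag{A.8}$$

*One interval.* Condition on $\omega_B$. The event that $\tau_B$ takes a specified value is the intersection of two events.

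1. In each pass, $B$ turns its left record into its right record. This involves only $\xi_B$.
2. The rest of the stream produces the first left record, and turns each right record into the left record of the next pass. This involves only $\omega$ and the signed arrivals outside $B$.

So $\xi_B$ is independent of the latter variables given $(\omega_B,\tau_B)$. Together with $\tau_B$, those variables determine $\mathcal G$. It follows that $E(z_B|\mathcal G)=E(z_B|\omega_B,\tau_B)$, and that $x_B$ and $z_B$ are independent given $(\omega_B,\tau_B)$.

If $H_j(B)=1$, then $x_{B,j}=0$. If $H_j(B)=0$, then $\omega_B$ reveals neither $a_j$ nor $a_{j+1}$. Within a residue class, these pairs of signs are disjoint, and so are the triples of cells that define $H_j$. Given $\omega_B$, the coordinates of $x_B$ and $z_B$ are therefore mutually independent and symmetric. Each is nonzero with probability at most $2q_l$. Lemma A.4 now gives
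$$E\{E(x_B^Tz_B|\mathcal G)\}^2\le Cq_lMP\log n .$$

*Summation.* By (A.8), Jensen's inequality and the identity $2^lq_l=6n/k$,
$$E\Big\{E\Big(\sum_Bx_B^Tz_B^{(i)}\,\Big|\,O,a\Big)\Big\}^2\le C\,\frac{nMP}k\,\log n .$$
We use this bound for $i\le\log n$. For larger $i$, the unconditional second moment is at most $2^lkq_l^i/i!\le6n/i!$, and $\sum_{i>\log n}(6n/i!)^{1/2}=o(1)$.

There are $O(\log n)$ levels. The triangle inequality in $L_2$ thus bounds the norm of $E(\Xi|O,a)$ by $C(\log n)^2(nMP\log n/k)^{1/2}$. □
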